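\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{insight}{Insight}

\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\err}[1]{\langle #1\rangle}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\stack}[2]{\begin{bmatrix}#1\\#2\end{bmatrix}}
\newcommand{\rt}{\mathrm{root}}
\newcommand{\Figaro}{\textsc{FiGaRo}\xspace}
\newcommand{\Cigaro}{\textsc{CiGaRo}\xspace}

\title{Givens Circuits for Fast and Backward Stable\\ QR Decomposition over Acyclic Joins}
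\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an acyclic join of $r$ relations with $M$ tuples and $N$ data columns in total. The \Figaro algorithm of Olteanu, Vortmeier and \v{Z}ivanovi\'c compresses the join matrix orthogonally to at most $M$ rows in time $O(MN)$. It then finds the triangular factor of the QR decomposition in time $O(MN^2)$.

We present \Cigaro, which builds such a compression as a circuit in time $O(s)$ and finds the triangular factor in time $O(sN+N^3)$. Here $s$ is the input size; for a fixed join tree it is proportional to the number of tuples plus the number of nonzero data values. The algorithm is deterministic and uses working precision only. In the standard floating-point model without overflow or underflow, and for a sufficiently small unit roundoff $u$, its columnwise backward error is $O(((Nr\log M)^{3/2}+N^{5/2})u)$. The bound needs no assumption on rank or conditioning.

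Two reductions complement the algorithm. Under the $k$-Cycle Hypothesis, no algorithm for all acyclic joins reaches a backward error inverse in the join size in time $O(sN^{1-\delta}+N^b)$, for any constants $\delta>0$ and $b$. Unless triangles can be detected in near-linear time, a fixed acyclic join admits an explicit compression in near-linear time exactly when it is hierarchical.
\end{abstract}

\section{Introduction}

We study the QR decomposition $\mat A=\mat Q\mat R$ of a matrix $\mat A$ that is given as the natural join of database relations. The triangular factor $\mat R$ is small, and it determines least squares solutions, singular values and principal components. The matrix $\mat A$ can have exponentially more rows than the database has tuples, so it should never be built.

Olteanu, Vortmeier and \v{Z}ivanovi\'c~\cite{figaro} showed how to avoid building it. Let the join be acyclic, with $r$ relations, $M$ input tuples and $N$ data columns. Their main theorem states that \Figaro computes, in time $O(MN)$, a matrix $\mat R_0$ with at most $M$ rows that differs from $\mat A$ by an orthogonal transformation and zero rows. A dense decomposition of $\mat R_0$ then gives $\mat R$ in time $O(MN^2)$. Draghici, He and Olteanu~\cite{dho} recently bounded the rounding error of \Figaro in terms of the size of the database.

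The product $MN$ can be far larger than the database. It charges every tuple for the columns of all relations, and for every zero of a one-hot encoding. Let $s$ be the actual input size (Sec.~\ref{sec:setup}). For a fixed join tree, $s=O(M+z)$, where $z$ is the number of nonzero data values.

We present \Cigaro (\textbf{Ci}rcuits of \textbf{G}ivens \textbf{Ro}tations), which replaces $MN$ by $s$ in both steps. It has the following properties.
\begin{enumerate}
\item It builds $\mat R_0$ in time $O(s)$, as a circuit that multiplies $\mat R_0$ or $\mat R_0^\tr$ with a vector in time $O(s)$ (Theorem~\ref{thm:circuit}).

\item It computes the explicit matrix $\mat R$ deterministically in time $O(sN+N^3)$ and space $O(s+N^2)$ (Theorem~\ref{thm:main}). If $s=O(M)$ and $M\ge N^2$, this improves the bound of \Figaro by a factor $N$. There is no gain if $z=\Theta(MN)$.

\item It is columnwise backward stable in working precision, whatever the rank and condition number of $\mat A$. For fixed $r$ and $N$, the error is $O(u\log^{3/2}M)$. This assumes no overflow or underflow, and that the error bound is below a small constant (Theorem~\ref{thm:main}).

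\item Under the $k$-Cycle Hypothesis, the term $sN$ cannot be lowered by a power of $N$ on all acyclic joins, if the backward error is to be inverse in the join size (Theorem~\ref{thm:cycle}).
\end{enumerate}

We also determine when the circuit is needed. For a fixed hierarchical join, an explicit sparse $\mat R_0$ can be computed in near-linear time. For any other fixed acyclic join, this would give near-linear triangle detection (Theorem~\ref{thm:hier}).

The algorithm combines the heads and tails of~\cite{figaro} with one-sided bidiagonalization~\cite{bbd,barlow}. The main new step is the error analysis of the circuit. The products are accurate relative to the column norms of $\mat A$, although the circuit subtracts sums over exponentially many join tuples. In exact arithmetic alone, time $O(sN+N^3)$ also follows from known techniques through $\mat A^\tr\mat A$, but that route is not backward stable in working precision (Sec.~\ref{sec:related}).

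We define $\mat R_0$ on a circuit (Sec.~\ref{sec:circuits}), compute its coefficients (Sec.~\ref{sec:counts}), multiply with it (Sec.~\ref{sec:products}) and triangularize it (Sec.~\ref{sec:post}). Sec.~\ref{sec:beyond} covers $\mat Q$, SVD, PCA and cyclic joins, and Sec.~\ref{sec:lower} gives the reductions.

\subsection{Rotations on a Three-Way Join}

Take $p$ stores with $n$ features each, $p$ items with $n$ features each, and a relation of $m\ge pn$ sales that only pairs stores with items. The database has size $O(m)$. The join matrix has $m$ rows and $2n$ columns, and the bound for \Figaro is $O(mn^2)$. Yet $\mat A\mat v$ costs only $O(m)$: we take one dot product per store and one per item, and then one addition per sale.

In a many-to-many join, even the vector $\mat A\mat v$ is too long to write, and we need the compression. Consider two groups of $c'$ and $c''$ rows with mean rows $\bmu'$ and $\bmu''$. Let $c=c'+c''$, and let $\bmu$ be the mean of all $c$ rows. One Givens rotation merges the groups:
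\[
\begin{bmatrix}\sqrt{c'/c}&\sqrt{c''/c}\\-\sqrt{c''/c}&\sqrt{c'/c}\end{bmatrix}
\stack{\sqrt{c'}\,\bmu'}{\sqrt{c''}\,\bmu''}
=\stack{\sqrt c\,\bmu}{-\sqrt{c'c''/c}\,(\bmu'-\bmu'')}.
\]
In the terminology of~\cite{figaro}, the first row is a head and is merged further. The second is a tail and, after scaling, becomes a row of $\mat R_0$.

\begin{insight}
The rotations depend only on counts. To get $\mat R_0\mat v$, we can apply them to the numbers $\bmu\mat v$ instead of the rows $\bmu$.
\end{insight}

It is tempting to use these products to form $\mat R_0^\tr\mat R_0$. But for the rows $(1,1)$ and $(0,\epsilon)$ with $\epsilon^2\ll u$, the entry $1+\epsilon^2$ rounds to $1$, and the small singular value is lost.

\begin{insight}
Bidiagonalization needs at most two products per column and does not form $\mat R_0^\tr\mat R_0$. Only vectors of length $N$ have to be kept orthogonal.
\end{insight}

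\section{The \Cigaro Algorithm: Setup}
\label{sec:setup}

\textbf{Relations and Joins.}
The relations $S_1,\dots,S_r$ have key attributes, on which they are joined, and real data attributes. Each data attribute belongs to one relation. We are given a join tree rooted at $S_1$, that is, a tree on the relations in which those containing any given key attribute are connected. A join tuple consists of one input tuple from each relation, such that neighbours in the tree agree on their common keys.

As in~\cite{figaro}, the database is nonempty and fully reduced: every input tuple occurs in a join tuple. Linear-time semijoins ensure this~\cite{yannakakis}. We assume that tuples can be grouped and matched on keys in linear time; otherwise the cost of sorting is added once.

\textbf{Matrices and Sizes.}
An input tuple $t$ defines a row $\mat a_t\in\R^{1\times N}$, which is zero outside the data columns of its relation. We store only its nonzero entries. The row of a join tuple is the sum of the rows of its $r$ input tuples. The $K\le M^r$ such rows form $\mat A\in\R^{K\times N}$. We write $\mat A[i:]$, $\mat A[:j]$ and $\mat A[i:j]$ for rows, columns and entries, and $\|\cdot\|$ for the Euclidean norm. If $S_i$ has $d_i$ children and the database has $z$ nonzero data values, we set
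\[
s=z+\sum_{i=1}^r(d_i+1)|S_i|,\qquad \ell=r(\lceil\log_2M\rceil+2).
\]
Thus $M+z\le s\le rM+z$. We drop zero columns, which can be restored as zero rows and columns of $\mat R$. Hence $N\le s$.

\textbf{Arithmetic.}
Each operation $+,-,\times,/,\sqrt{\phantom{x}}$ takes unit time and has relative error at most $u$. There is no overflow or underflow. In particular, the exponent range must accommodate counts as large as $K$. All sums are evaluated along balanced trees, so each of $k$ summands meets at most $\lceil\log_2k\rceil$ additions. We assume that
\begin{equation}\label{eq:eps}
\varepsilon_0=N^{3/2}(\ell^{3/2}+N)\,u
\end{equation}
is below a sufficiently small absolute constant. All constants hidden in error bounds are absolute. Exact arithmetic is the case $u=0$.

\textbf{Output.}
An upper-triangular $\hat{\mat R}\in\R^{N\times N}$ has \emph{backward error} at most $\varepsilon$ if some $\mat Q$ with orthonormal columns satisfies
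\[
\|(\mat A-\mat Q\hat{\mat R})[:j]\|\le\varepsilon\,\|\mat A[:j]\|\qquad\text{for all }j.
\]
If $K<N$, this refers to $\mat A$ padded with zero rows. The perturbed matrix need not be a join matrix; see~\cite{dho} for the reasons to allow this.

\section{Heads and Tails on Circuits}
\label{sec:circuits}

We use a binary form of the factorized representations of~\cite{oz15}. Consider a rooted directed acyclic graph whose gates are all reachable from the root. A gate is a \emph{leaf} labelled by an input tuple, or a \emph{union} or \emph{product} with two distinct children. Every gate has a \emph{scope}, which is a set of relations. The scope of a leaf is its relation. A union has the same scope as both children. The scopes of the children of a product partition its scope.

A \emph{parse tree} of a gate starts at that gate and continues with both children at every product and with one child at every union. By the scope conditions, it contains no gate twice and has one leaf per relation in the scope. Its row $\mat a(P)$ is the sum of the rows of its leaves.

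\begin{definition}
Such a graph is a \emph{factorization} of the join if taking leaf labels is a bijection from the parse trees of the root to the join tuples.
\end{definition}

\begin{lemma}\label{lem:build}
A factorization with the following properties can be built in time $O(s)$.
\begin{enumerate}
\item It has one leaf per input tuple and at most $M-1$ unions.
\item Every parse tree has at most $\ell$ gates.
\item Every gate has at most $M$ parents, and every path contains at most $r$ gates with more than one parent.
\end{enumerate}
\end{lemma}

\begin{proof}
Process the join tree bottom-up. Group $S_i$ by the value $x$ of the keys it shares with its parent; $S_1$ forms one group. For $t\in S_i$, let $\mathrm{ext}(t)$ be the product of the leaf $t$ and the gates $\mathrm{grp}(j,x)$, where $S_j$ ranges over the children of $S_i$ and $x$ is the matching key value of $t$. This takes $d_i$ binary products. Let $\mathrm{grp}(i,x)$ be a balanced binary union of the gates $\mathrm{ext}(t)$ in group $x$. The root is the gate of the group of $S_1$.

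Full reduction ensures that all required gates exist and are reachable. By induction, the parse trees of $\mathrm{grp}(i,x)$ correspond bijectively to the join tuples of the subtree of $S_i$ with key value $x$.

A group of $k$ tuples uses $k-1$ unions. A parse tree has at most $r$ leaves, $r-1$ products and $r\lceil\log_2M\rceil$ unions. Only the gates $\mathrm{grp}(j,x)$ can have several parents, at most one per tuple of the parent relation. A path meets at most one of them for each $j$.
\end{proof}

The rest of this section applies to any factorization. We call the children of a gate $g$ by the names $g'$ and $g''$. Let $c_g$ be the number of parse trees of $g$, and let $\bsig_g$ be the sum of their rows. Give the edges of a union the weight $\kappa=1$. For a product $g$, set $\kappa(g,g')=c_{g''}$ and $\kappa(g,g'')=c_{g'}$. For both kinds of gates,
\begin{equation}\label{eq:sigma}
\bsig_g=\kappa(g,g')\,\bsig_{g'}+\kappa(g,g'')\,\bsig_{g''}.
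\end{equation}

A \emph{context} of $g$ is a parse tree of the root that contains $g$, with the part below $g$ removed. The parse trees of the root that contain $g$ are exactly the combinations of a context of $g$ with a parse tree of $g$. The number $w_g$ of contexts satisfies
\begin{equation}\label{eq:w}
w_{\rt}=1,\qquad w_g=\sum_{f\text{ parent of }g}\kappa(f,g)\,w_f .
\end{equation}

\begin{definition}[The matrices $\mat R_0$ and $\mat Q_0$]\label{def:r0}
For a union $g$, let
\[
\alpha_g=\sqrt{\frac{w_g\,c_{g''}}{c_g\,c_{g'}}},\qquad
\beta_g=\sqrt{\frac{w_g\,c_{g'}}{c_g\,c_{g''}}}.
\]
The rows of $\mat R_0$ and the columns of $\mat Q_0$ are indexed by $0$ and by the unions. The rows of $\mat Q_0$ are indexed by the parse trees $P$ of the root. We set
\[
\mat R_0[0:]=\bsig_{\rt}/\sqrt K,\qquad
\mat R_0[g:]=\alpha_g\bsig_{g'}-\beta_g\bsig_{g''},\qquad
\mat Q_0[P:0]=1/\sqrt K .
\]
The entry $\mat Q_0[P:g]$ is $\alpha_g/w_g$ if $P$ continues from $g$ to $g'$, it is $-\beta_g/w_g$ if $P$ continues from $g$ to $g''$, and it is $0$ if $P$ avoids $g$.
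\end{definition}

Up to sign, $\mat R_0[g:]$ is the tail of the rotation in the introduction, scaled by $\sqrt{w_g}$.

\begin{lemma}\label{lem:decomp}
$\mat Q_0$ has orthonormal columns and $\mat A=\mat Q_0\mat R_0$.
\end{lemma}

\begin{proof}
Since $c_g=c_{g'}+c_{g''}$ for a union $g$, we have
\begin{equation}\label{eq:ab}
c_{g'}\alpha_g=c_{g''}\beta_g,\qquad c_{g'}\alpha_g^2+c_{g''}\beta_g^2=w_g .
\end{equation}
By the second identity, column $g$ has norm one. By the first, its entries sum to zero over the parse trees with any fixed context of $g$. It is therefore orthogonal to column $0$. For distinct unions $f$ and $g$, we may assume that $f$ is not a descendant of $g$. Then $\mat Q_0[P:f]$ is constant once the context of $g$ is fixed. So columns $f$ and $g$ are orthogonal as well.

Let $\bmu_g=\bsig_g/c_g$. Then $\mat R_0[g:]=c_{g'}\alpha_g(\bmu_{g'}-\bmu_{g''})$. If $P$ continues from $g$ to $g'$, then
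\[
\mat Q_0[P:g]\,\mat R_0[g:]=\frac{c_{g''}}{c_g}(\bmu_{g'}-\bmu_{g''})=\bmu_{g'}-\bmu_g .
\]
If it continues to $g''$, the product is $\bmu_{g''}-\bmu_g$ in the same way. Write $g^P$ for the child chosen by $P$. Every parse tree $P$ of a gate $f$ satisfies
\[
\mat a(P)=\bmu_f+\sum_{\text{unions }g\text{ in }P}(\bmu_{g^P}-\bmu_g).
\]
This follows by induction on $f$: the sum telescopes at a union, and $\bmu_f=\bmu_{f'}+\bmu_{f''}$ at a product. For the root, the right-hand side is $(\mat Q_0\mat R_0)[P:]$.
\end{proof}

\section{Counts in Floating-Point Arithmetic}
\label{sec:counts}

We now fix the factorization of Lemma~\ref{lem:build}. One bottom-up pass computes the counts $c_g$, and one top-down pass computes the $w_g$ by~\eqref{eq:w}. Exact counts could need $r\log_2M$ bits, so we compute them in floating point.

We mark computed values with a hat and write $\err{k}$ for any number between $(1-u)^k$ and $(1-u)^{-k}$. A rounding contributes a factor $\err1$, and $\err{k}\err{k'}=\err{k+k'}$. Reciprocals, square roots and convex combinations of numbers $\err k$ are again $\err k$.

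\begin{lemma}\label{lem:counts}
The two passes take time $O(s)$. Along any path, the product of the computed edge weights equals the exact product times $\err\ell$. The computed values of $c_g$, $w_g$, $\alpha_g$, $\beta_g$ and $1/\sqrt K$ equal the exact ones times $\err{O(\ell)}$.
\end{lemma}

\begin{proof}
Let $\ell_g\le\ell$ be the largest size of a parse tree of $g$. It is $1+\max(\ell_{g'},\ell_{g''})$ for a union and $1+\ell_{g'}+\ell_{g''}$ for a product. By induction, $\hat c_g=c_g\err{\ell_g}$.

The weights on a path are ones and the counts of the siblings $h$ that branch off at products. The path and a largest parse tree of each such $h$ fit disjointly into one parse tree. Hence $\sum_h\ell_h\le\ell$, which proves the claim on paths.

Unfolding~\eqref{eq:w} writes $w_g$ as a sum of positive terms, one for each path from the root to $g$. Each term is affected by $\err\ell$ from its weights and by at most $\ell$ multiplications. By Lemma~\ref{lem:build}(3), it meets at most $r\lceil\log_2M\rceil$ additions. So $\hat w_g=w_g\err{3\ell}$. The remaining values take a constant number of further operations, none of them a subtraction.
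\end{proof}

\section{\Cigaro: Applying $\mat R_0$ without Writing It}
\label{sec:products}

Equation~\eqref{eq:sigma} and Definition~\ref{def:r0} describe a weighted acyclic network, the \emph{Givens circuit}. It has an input node for each data column, a node for each gate, and an output node for each row of $\mat R_0$. Its edges are as follows.
\begin{itemize}
\item Input $j$ feeds leaf $t$ with weight $\mat a_t[j]$, whenever this value is nonzero.
\item Each gate $g$ feeds each of its parents $f$ with weight $\kappa(f,g)$.
\item For a union $g$, its children feed output $g$ with weights $\alpha_g$ and $-\beta_g$.
\item The root feeds output $0$ with weight $1/\sqrt K$.
\end{itemize}
The entry $\mat R_0[o:j]$ is the sum, over all paths from input $j$ to output $o$, of the product of the weights on the path.

To compute $\mat R_0\mat v$, place $\mat v$ at the inputs and let each node take the weighted sum of the nodes that feed it. To compute $\mat R_0^\tr\mat x$, place $\mat x$ at the outputs and do the same with all edges reversed.

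The subtraction at an output may cancel almost completely, so we cannot expect small relative errors in the entries of $\mat R_0$. We bound instead the matrix $\bar{\mat R}$ defined by the same network with all weights replaced by their absolute values.

\begin{lemma}\label{lem:abs}
For every column $j$, we have $\|\bar{\mat R}[:j]\|\le\sqrt\ell\,\|\mat A[:j]\|$.
\end{lemma}

\begin{proof}
For a gate $g$, let $b_g=\sum_P|\mat a(P)[j]|$ and $e_g=\sum_P\mat a(P)[j]^2$, where $P$ ranges over the parse trees of $g$. At most one leaf of $P$ contributes to column $j$. Hence $b_g$ is the sum of the absolute path weights from input $j$ to $g$, and $\bar{\mat R}[g:j]=\alpha_gb_{g'}+\beta_gb_{g''}$ for a union $g$. Two applications of the Cauchy--Schwarz inequality and~\eqref{eq:ab} give
\[
\bar{\mat R}[g:j]^2
\le\big(\alpha_g\sqrt{c_{g'}e_{g'}}+\beta_g\sqrt{c_{g''}e_{g''}}\big)^2
\le(c_{g'}\alpha_g^2+c_{g''}\beta_g^2)(e_{g'}+e_{g''})=w_ge_g .
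\]
If the relation of column $j$ is in the scope of $g$, then $w_ge_g$ is the sum of $\mat A[P:j]^2$ over the parse trees $P$ of the root that contain $g$. Otherwise it is zero. Each $P$ contains at most $\ell-1$ unions, so these rows contribute at most $(\ell-1)\|\mat A[:j]\|^2$ in total. Finally, $\bar{\mat R}[0:j]^2=b_{\rt}^2/K\le\|\mat A[:j]\|^2$.
\end{proof}

\begin{theorem}\label{thm:circuit}
In the setting of Sec.~\ref{sec:setup}, \Cigaro builds in time $O(s)$ a Givens circuit for a matrix $\mat R_0$ such that:
\begin{enumerate}
\item $\mat R_0$ has at most $M$ rows, and $\mat A=\mat Q\stack{\mat R_0}{\mat 0}$ for an orthogonal matrix $\mat Q$;
\item each product $\mat R_0\mat v$ or $\mat R_0^\tr\mat x$ takes time $O(s)$;
\item the computed product is $(\mat R_0+\mat E)\mat v$ or $(\mat R_0+\mat E)^\tr\mat x$, respectively, where $\mat E$ depends on the vector and
\[
\|\mat E[:j]\|=O\big(\sqrt\ell\,(\ell+\log N)\,u\big)\,\|\mat A[:j]\|\qquad\text{for all }j.
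\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (1), use Lemmas~\ref{lem:build} and~\ref{lem:decomp} and extend $\mat Q_0$ to an orthogonal matrix. For (2), note that the network has $O(s)$ edges.

For (3), expand the computed result as a sum over paths, each carrying the rounding factors that it meets. A path has at most $\ell+2$ edges, with one multiplication each. By Lemma~\ref{lem:counts}, its computed weights are jointly off by $\err{O(\ell)}$.

It remains to count additions. In the forward direction, a leaf has at most $N$ summands and every other node at most two. In the reverse direction, an input node has at most $M$ summands and a gate with at most one parent has at most two. The other gates have at most $2M$ summands, and a path contains at most $r$ of them.

In both directions, each path is therefore multiplied by $\err{O(\ell+\log N)}=1+O((\ell+\log N)u)$. Thus $|\mat E|\le O((\ell+\log N)u)\,\bar{\mat R}$ holds entrywise, and Lemma~\ref{lem:abs} completes the proof.
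\end{proof}

\section{Post-processing}
\label{sec:post}

We triangularize $\mat R_0$ through products alone. The method is Golub--Kahan bidiagonalization~\cite{gk} in the one-sided form of Barlow, Bosner and Drma\v{c}~\cite{bbd}; see also~\cite{sz,barlow}. The stability argument below is theirs in substance and uses the augmented matrix of Bj\"orck and Paige~\cite{bp}. We give it in full because our products are inexact and $\mat R_0$ may be rank deficient.

\textbf{Scaling.}
We have $\|\mat A[:j]\|^2=\sum_tw_t\,\mat a_t[j]^2$, where $t$ ranges over the leaves. In time $O(s)$ we thus obtain numbers $\nu_j$ within a factor $2$ of the column norms. Let
\[
\mat D=\operatorname{diag}(\nu_1,\dots,\nu_N),\qquad \mat B=\mat R_0\mat D^{-1},\qquad
\theta=\varepsilon_0/N=\sqrt N(\ell^{3/2}+N)\,u .
\]
Then $\|\mat B\|_F\le2\sqrt N$. Division by $\nu_j$ adds one rounding to each path of the circuit. Since $\sqrt\ell\log N=O(\ell^{3/2}+N)$, Theorem~\ref{thm:circuit} gives
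\begin{equation}\label{eq:oracle}
\|\fl(\mat B\mat v)-\mat B\mat v\|=O(\theta)\|\mat v\|,\qquad
\|\fl(\mat B^\tr\mat x)-\mat B^\tr\mat x\|=O(\theta)\|\mat x\| .
\end{equation}

\textbf{The algorithm.}
Let $\xi_0=0$ and $\hat{\mat p}_0=\mat 0$. For $j=1,\dots,N$, compute the following in floating point, skipping steps 4 and 5 for $j=N$.
\begin{enumerate}
\item $\hat{\mat v}_j\gets\mat G_1^\tr\cdots\mat G_{j-1}^\tr\mat e_j$, where $\mat e_j$ is the $j$-th unit vector.
\item $\mat y_j\gets\mat B\hat{\mat v}_j-\xi_{j-1}\hat{\mat p}_{j-1}$.
\item $\gamma_j\gets\|\mat y_j\|$ and $\hat{\mat p}_j\gets\mat y_j/\gamma_j$. If $\mat y_j=\mat 0$, let $\hat{\mat p}_j$ be the first unit vector.
\item $\mat x_j\gets\mat G_{j-1}\cdots\mat G_1\mat B^\tr\hat{\mat p}_j$.
\item Zero the entries $N,N-1,\dots,j+2$ of $\mat x_j$ in this order, each by a rotation with the preceding entry. Store these rotations as $\mat G_j$. Call the resulting vector $\mat x_j'$, and set $\xi_j\gets\mat x'_j[j+1]$.
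\end{enumerate}
Let $\mat T$ be the upper bidiagonal matrix with diagonal $\gamma_j$ and superdiagonal $\xi_j$, and let $\mat V^\tr=\mat G_{N-1}\cdots\mat G_1$. Compute $\mat T\mat V^\tr$ by applying the rotations. Triangularize this $N\times N$ matrix by Givens QR to obtain $\mat R'$, and return $\hat{\mat R}=\fl(\mat R'\mat D)$.

\textbf{Analysis.}
From now on, $\mat G_j$ and $\mat V$ denote exactly orthogonal matrices: each stored rotation stands for the exact rotation of the two floating-point numbers from which it was computed. We use two standard facts~\cite[Sec.~19.6]{higham}.
\begin{itemize}
\item Applying $k$ stages of computed rotations to a vector $\mat x$, each stage acting on disjoint coordinate pairs, differs from applying the exact rotations by $O(ku)\|\mat x\|$. This includes the case where the rotations annihilate entries of $\mat x$.
\item Givens QR of an $N\times N$ matrix $\mat C$ returns an exact triangular factor of a matrix within $O(Nu)\|\mat C\|_F$ of $\mat C$ in Frobenius norm.
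\end{itemize}
Assign the rotation of $\mat G_j$ on coordinates $k-1$ and $k$ to stage $2j+N-k$. Of two rotations that share a coordinate, the later one gets a strictly later stage. So there are at most $2N$ stages, and every application of rotations in the algorithm has relative error $O(Nu)$.

\begin{lemma}\label{lem:bidiag}
There is a matrix $\mat W$ with orthonormal columns such that
\[
\left\|\stack{\mat 0_{N\times N}}{\mat B}-\mat W\mat T\mat V^\tr\right\|_F=O(N\theta).
\]
\end{lemma}

\begin{proof}
Let $\mat v_j=\mat V\mat e_j$. As $\mat G_k$ changes only coordinates beyond $k$, we have $\mat v_j=\mat G_1^\tr\cdots\mat G_{j-1}^\tr\mat e_j$, so $\|\hat{\mat v}_j-\mat v_j\|=O(Nu)$. Let $\mat p_j=\mat y_j/\|\mat y_j\|$ exactly, or $\mat p_j=\hat{\mat p}_j$ if $\mat y_j=\mat 0$. Then $\|\hat{\mat p}_j-\mat p_j\|=O(\ell u)$ and $\gamma_j=(1+O(\ell u))\|\mat y_j\|$.

By~\eqref{eq:oracle} and $\|\mat B\|_F\le2\sqrt N$, steps 4 and 5 give $\|\mat x_j'-\mat G_j\cdots\mat G_1\mat B^\tr\mat p_j\|=O(\theta)$. The later matrices $\mat G_k$ fix $\mat x'_j$, because it vanishes beyond coordinate $j+1$. Hence $\|\mat x_j'-\mat V^\tr\mat B^\tr\mat p_j\|=O(\theta)$. In particular $|\xi_j|=O(\sqrt N)$. For $k>j$, put $\varphi_{jk}=\mat p_j^\tr\mat B\mat v_k-\mat x'_j[k]$. Then
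\begin{equation}\label{eq:phi}
\sum_{k>j}\varphi_{jk}^2=O(\theta^2).
\end{equation}
Steps 1 to 3 give $\|\mat y_k\|=O(\sqrt N)$ and
\begin{equation}\label{eq:f}
\mat B\mat v_k=\xi_{k-1}\mat p_{k-1}+\gamma_k\mat p_k+\mat f_k,\qquad\|\mat f_k\|=O(\theta).
\end{equation}

Define $\mat h_j=\stack{-\mat e_j}{\mat p_j}$ and $\mat H_j=\mat I-\mat h_j\mat h_j^\tr$. Since $\|\mat h_j\|^2=2$, the matrix $\mat H_j$ is orthogonal. This needs no orthogonality among the $\mat p_j$. We follow the vector $\stack{\mat 0}{\mat B\mat v_k}$ through $\mat H_1,\dots,\mat H_N$. For $k=1$, terms with index $0$ are absent.
\begin{itemize}
\item For $j\le k-2$, its inner product with $\mat h_j$ is $\varphi_{jk}$. So $\mat H_j$ moves it by $\sqrt2\,|\varphi_{jk}|$.
\item Its inner product with $\mat h_{k-1}$ is $\xi_{k-1}+\varphi_{k-1,k}$. By~\eqref{eq:f}, $\mat H_{k-1}$ maps it to $\stack{\xi_{k-1}\mat e_{k-1}}{\gamma_k\mat p_k}$, up to an error of $\sqrt2\,|\varphi_{k-1,k}|+\|\mat f_k\|$.
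\item $\mat H_k$ maps that vector exactly to $\stack{\xi_{k-1}\mat e_{k-1}+\gamma_k\mat e_k}{\mat 0}=\stack{\mat T[:k]}{\mat 0}$, which all later $\mat H_j$ fix.
\end{itemize}
Orthogonal matrices preserve the norms of earlier errors. Hence column $k$ of
\[
\mat H_N\cdots\mat H_1\stack{\mat 0}{\mat B}\mat V-\stack{\mat T}{\mat 0}
\]
has norm at most $\|\mat f_k\|+\sqrt2\sum_{j<k}|\varphi_{jk}|$. By~\eqref{eq:phi}, \eqref{eq:f} and the triangle inequality over $j$, the Frobenius norm of this matrix is $O(N\theta)$. Let $\mat W$ consist of the first $N$ columns of $\mat H_1\cdots\mat H_N$.
\end{proof}

\begin{theorem}\label{thm:main}
Let a fully reduced database with a join tree be given. In the model of Sec.~\ref{sec:setup}, \Cigaro deterministically computes an upper-triangular $\hat{\mat R}$ in time $O(sN+N^3)$ and space $O(s+N^2)$. For every rank and condition number of $\mat A$, its backward error is
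\[
O(\varepsilon_0)=O\big(((N\ell)^{3/2}+N^{5/2})\,u\big),\qquad\text{where }\ell=r(\lceil\log_2M\rceil+2).
\]
\end{theorem}

\begin{proof}
Each iteration uses at most two products, $O(M)$ further operations on long vectors, and $O(N^2)$ rotations of pairs of numbers. Only the latest $\hat{\mat p}_j$ is kept. The final steps take time $O(N^3)$. This gives the resource bounds.

By Lemma~\ref{lem:bidiag}, $\|\mat T\|_F=O(\sqrt N)$. Forming and triangularizing $\mat T\mat V^\tr$ thus adds an error $O(N^{3/2}u)=O(\theta)$. Multiply the lower block in Lemma~\ref{lem:bidiag} by $\mat Q_0$, and pad with zero rows if $K<N$. We obtain a matrix $\stack{\mat Z_1}{\mat Z_2}$ with orthonormal columns such that
\[
\stack{\mat 0}{\mat A\mat D^{-1}}=\stack{\mat Z_1}{\mat Z_2}\mat R'+\stack{\mat\Delta_1}{\mat\Delta_2},
\qquad\|\mat\Delta_1\|_F+\|\mat\Delta_2\|_F=O(\varepsilon_0).
\]
We remove the upper block as in~\cite{bp}. Take a polar decomposition $\mat Z_2=\mat Q\mat Y$, where $\mat Q$ has orthonormal columns and $\mat Y$ is symmetric positive semidefinite. Then $\mat Y^2=\mat I-\mat Z_1^\tr\mat Z_1$. The eigenvalues of $\mat Y$ lie in $[0,1]$, so $(\mat I-\mat Y)^2\preceq\mat I-\mat Y^2=\mat Z_1^\tr\mat Z_1$. Therefore
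\[
\|(\mat Q-\mat Z_2)\mat R'\|_F=\|(\mat I-\mat Y)\mat R'\|_F\le\|\mat Z_1\mat R'\|_F=\|\mat\Delta_1\|_F,
\]
and $\|\mat A\mat D^{-1}-\mat Q\mat R'\|_F=O(\varepsilon_0)$. In particular, the columns of $\mat R'$ have norm $O(1)$. Multiplying column $j$ by $\nu_j\le2\|\mat A[:j]\|$, with one more rounding per entry, proves the claim.
\end{proof}

\section{From $\mat R$ to $\mat Q$, SVD and PCA}
\label{sec:beyond}

\subsection{The Orthogonal Matrix $\mat Q$}

In~\cite{figaro}, $\mat Q$ is computed as $\mat A\mat R^{-1}$, and the experiments there show a loss of orthogonality that grows with the condition number. The sparse rows of $\mat Q_0$ avoid this loss, at the price of dense post-processing.

\begin{proposition}
Suppose that $\mat R_0$ has at least $N$ rows, as it does when $\mat A$ has full column rank. Suppose also that $\varepsilon_1=(MN^{3/2}+\ell^{3/2}\sqrt N)u$ is below a sufficiently small constant. In time $O(sN+MN^2)$ we can compute a triangular $\hat{\mat R}$ and an implicit matrix $\hat{\mat Q}$, whose row for a given join tuple takes time $O(\ell N)$. Some $\mat Q$ with orthonormal columns satisfies
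\[
\|\hat{\mat Q}-\mat Q\|_F=O(\varepsilon_1),\qquad
\|(\mat A-\mat Q\hat{\mat R})[:j]\|=O(\varepsilon_1)\|\mat A[:j]\|\quad\text{for all }j .
\]
\end{proposition}

\begin{proof}
Write out $\mat R_0$ by $N$ products and apply Householder QR. By~\cite[Sec.~19.3]{higham}, this yields $\hat{\mat R}$ and $\hat{\mat Q}_1$ for which some $\mat Q_1$ with orthonormal columns has $\|\hat{\mat Q}_1-\mat Q_1\|_F=O(MN^{3/2}u)$ and columnwise relative residual $O(MNu)$. With Theorem~\ref{thm:circuit}(3), the residual bound follows for $\mat Q=\mat Q_0\mat Q_1$.

Compute each row of $\hat{\mat Q}=\fl(\mat Q_0\hat{\mat Q}_1)$ from the parse tree of its join tuple. A row of $\mat Q_0$ has at most $\ell$ nonzero entries, each known to relative error $O(\ell u)$. So the error is entrywise at most $O(\ell u)\,|\mat Q_0|\,|\hat{\mat Q}_1|$. The columns of $\mat Q_0$ have norm one, and Cauchy--Schwarz in each row shows that $|\mat Q_0|$ has spectral norm at most $\sqrt\ell$. The error thus has Frobenius norm $O(\ell^{3/2}\sqrt Nu)$.
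\end{proof}

\subsection{Singular Values, Principal Components and Least Squares}

By Theorem~\ref{thm:main}, the matrix $\mat Q\hat{\mat R}$ is within $O(\varepsilon_0)\|\mat A\|_F$ of $\mat A$. Its singular values and right singular vectors, and hence its uncentered principal components, are those of $\hat{\mat R}$. They can be found by a dense SVD of order $N$.

If the last column holds a label and the leading $(N-1)\times(N-1)$ block of $\hat{\mat R}$ is nonsingular, then $\hat{\mat R}$ also gives the triangular system for the least squares problem of this nearby matrix.

\subsection{Cyclic Joins}

For a fixed join of fractional hypertree width $w$, the bags of a tree decomposition have $O(M^w)$ tuples and can be materialized in time $O(M^w\log M)$~\cite{oz15}. Running \Figaro on them gives the bound $O(M^wN^2)$.

\begin{corollary}
For a fixed join of fractional hypertree width $w$, a triangular factor with backward error $O(((N\log M)^{3/2}+N^{5/2})u)$ can be computed in time $O(M^w\log M+(M^w+z)N+N^3)$, provided that this error bound is sufficiently small.
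\end{corollary}

\begin{proof}
Materialize the bags on key attributes only. Attach each original relation as a leaf to a bag that contains its keys, and fully reduce. The resulting acyclic join has the same matrix $\mat A$, with $s=O(M^w+z)$ and $\ell=O(\log M)$. Apply Theorem~\ref{thm:main}.
\end{proof}

\section{The Cost of Explicit Factors}
\label{sec:lower}

In this section, all data values in the reductions are $0$ or $1$. The key attributes of a join are fixed, but its data columns are part of the input. We use a word RAM with words and floating-point numbers of logarithmic length.

Call a matrix $\mat F$ an \emph{accurate factor} if it is given as a list of nonzero entries and $\mat F^\tr\mat F$ is entrywise within $1/4$ of $\mat A^\tr\mat A$. An explicit $\mat R_0$ is an accurate factor. So is any $\hat{\mat R}$ with backward error $\varepsilon\le1/(12K)$, because its inner products err by at most $(2\varepsilon+\varepsilon^2)K$. For a fixed join, \Cigaro reaches this accuracy with $O(\log(M+N))$ bits of precision.

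Given an accurate factor, the inner product of two columns of $\mat A$ is an integer that we recover by rounding. For disjoint pairs of columns, the total time is linear in the length of the list.

The \emph{$k$-Cycle Hypothesis}~\cite{lvw,ahrvw} states that for every $\delta>0$ there is a $k$ such that no randomized algorithm detects a $k$-cycle in directed graphs with $m$ edges in time $O(m^{2-\delta})$. The reductions themselves are unconditional.

\begin{theorem}\label{thm:cycle}
Let $0<\delta\le1$ and $b\ge2$. Suppose that, for every fixed join whose join tree is a path, an accurate factor can be computed in time $O(sN^{1-\delta}+N^b)$. Then, for every fixed $k\ge3$, directed $k$-cycles can be detected in randomized time $O(m^{2-\delta/b})$, and the $k$-Cycle Hypothesis fails.
\end{theorem}

\begin{proof}
Delete isolated vertices and colour the others at random with $1,\dots,k$~\cite{ayz}. Keep only the edges from one colour to the cyclically next one. A given $k$-cycle survives with probability at least $k^{-k}$, and every surviving closed walk of length $k$ is a cycle.

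Split the vertices of colour $1$ into $O(m/n)$ groups of size at most $n=\lceil m^{1/b}\rceil$. For a group $\Gamma$, consider the join
\[
S(X_1,\bar Y)\bowtie E_1(X_1,X_2)\bowtie\dots\bowtie E_k(X_k,X_{k+1})\bowtie S'(X_{k+1},\bar Z).
\]
The relation $E_i$ holds the surviving edges that leave colour $i$. For each $a\in\Gamma$, the relation $S$ has a data column $Y_a$ and a tuple with key $a$, whose only nonzero value is $Y_a=1$. The relation $S'$ is defined likewise, with columns $Z_a$.

The inner product of the columns $Y_a$ and $Z_a$ of $\mat A$ counts the surviving $k$-cycles through $a$. We have $s=O(m)$ and $N\le2n$, and full reduction takes time $O(m)$. Since $n^b=O(m)$, one group costs $O(mn^{1-\delta})$, and all groups together cost $O(m^2n^{-\delta})$. A constant number of colourings gives constant success probability. If the assumed algorithm is randomized, amplification adds a logarithmic factor, which still refutes the hypothesis.
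\end{proof}

These instances have $O(m)$ cells even when stored densely, as $n^2=O(m)$. So the reduction covers the input format of~\cite{figaro}. Under the hypothesis, the bound $O(MN)$ for an \emph{explicit} $\mat R_0$ cannot be improved by a power of $N$ for all acyclic joins, even when $s=O(M)$.

Some joins do allow an explicit $\mat R_0$ in near-linear time. A join is \emph{hierarchical} if, for any two key attributes, the sets of relations containing them are nested or disjoint.

\begin{theorem}\label{thm:hier}
Fix an acyclic join.
\begin{enumerate}
\item If it is hierarchical, then for arbitrary real data an explicit matrix $\mat R_0$ satisfying Theorem~\ref{thm:circuit}(1) can be computed with $O(s\log M)$ operations of exact arithmetic. It has $O(z\log M)$ nonzero entries.
\item If it is not hierarchical and an accurate factor can be computed in time $O(s^a)$ for some $a\ge1$, then triangles in graphs with $m$ edges can be detected in time $O(m^a)$.
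\end{enumerate}
\end{theorem}

\begin{proof}
(1) We build the read-once factorization of~\cite{oz12} recursively. At each step we have a set of relations, restricted to the key values fixed so far. Two relations are adjacent if they share an unfixed key attribute.
\begin{itemize}
\item For a single relation, take a balanced union of its tuples.
\item For several connected components, take the product of their factorizations.
\item Otherwise, choose an unfixed attribute whose set of relations is maximal. By hierarchy and connectivity, it occurs in all current relations. Take a balanced union over its values.
\end{itemize}
Each step preserves full reduction and partitions the current tuples. The result is a tree with $M$ leaves and depth $O(\log M)$, so it has at most $M-1$ unions. Lemma~\ref{lem:decomp} applies to it. Evaluate~\eqref{eq:sigma} and Definition~\ref{def:r0} by merging sparse rows. Each nonzero data value contributes only to the $O(\log M)$ ancestors of its leaf.

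(2) There are key attributes $X$ and $X'$, a relation $S$ with $X$ but not $X'$, a relation $S'$ with $X'$ but not $X$, and a relation with both. Take a graph without isolated vertices. Fill each relation that has both attributes with all ordered pairs of adjacent vertices. Fill each relation that has exactly one with all vertices. Give each remaining relation one tuple, and let all other keys be constant. This database is fully reduced, and its join tuples are the ordered edges.

For each vertex $v$, give $S$ a column $Y_v$ and $S'$ a column $Z_v$. Each has value $1$ exactly in the tuples of the neighbours of $v$. Then $s=O(m)$, and the inner product of $Y_v$ and $Z_v$ in $\mat A$ is twice the number of triangles through $v$.
\end{proof}

\section{Related Work}
\label{sec:related}

\textbf{QR decomposition over joins.}
\Figaro~\cite{figaro} is the closest earlier work. Our $\mat R_0$ consists of its scaled heads and tails, with the rotations arranged in balanced trees. The counts $c_g$ and $w_g$ play the role of its count queries. The differences are that $\mat R_0$ is never written and that the post-processing uses only products.

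Draghici, He and Olteanu~\cite{dho} show that rounding errors over a join often cannot be explained by perturbing the database alone. They introduce projected backward stability and bound the error of \Figaro in terms of the database size. Theorem~\ref{thm:main} bounds a perturbation of the join matrix, with a dependence on $M$ that is only polylogarithmic. We do not claim a better dependence on $N$.

\textbf{Gram matrices.}
Factorized learning computes $\mat A^\tr\mat A$ by aggregates~\cite{soc,sparse}, and factorized matrix--vector products are well known~\cite{rendle,morpheus}. Applying linear-time message passing to $N$ vectors gives $\mat A^\tr\mat A$ in $O(sN)$ operations. Cholesky decomposition then matches our operation count in exact arithmetic. In floating point, this squares the condition number. One remedy is doubled precision~\cite{ytd}, which \Cigaro does not need. For dense and wide relations, fast matrix multiplication in the post-processing of \Figaro~\cite{ddh} can be asymptotically faster than our algorithm.

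\textbf{Matrix-free and randomized methods.}
One-sided bidiagonalization and its stability are due to~\cite{sz,bbd,barlow}. Balabanov, Melnichenko and Mahoney~\cite{bmm} give a randomized matrix-free QR algorithm. It uses $3N$ products and bounds the loss of orthogonality for numerically full-rank operators. Theorem~\ref{thm:circuit} supplies products of the accuracy that such methods assume, on vectors of length $M$ instead of $K$.

Jayaram, Samadian, Woodruff and Ye~\cite{jswy} compute subspace embeddings of two-table joins in input-sparsity time. Their cost is polynomial in the inverse distortion, so they do not yield a factor of the accuracy considered in Sec.~\ref{sec:lower} within that time.

\textbf{Circuits.}
Factorized representations, and their read-once form for hierarchical joins, are due to Olteanu and Z\'avodn\'y~\cite{oz12,oz15}. The two counting passes are the usual evaluation and differentiation of an arithmetic circuit~\cite{darwiche}. When there are only unions, the columns of $\mat Q_0$ form a Haar-like basis on a tree~\cite{gnc}, and the merge step is the pairwise variance update of~\cite{cgl}.

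\section{Conclusion}

Keeping the compressed join as a circuit lowers the cost of the compression from $O(MN)$ to $O(s)$, and that of the triangular factor from $O(MN^2)$ to $O(sN+N^3)$. The computation is backward stable with an error that is polylogarithmic in the number of tuples. One-hot encoded attributes enter $s$ only through their nonzero values.

The results are theoretical, and we have not measured the algorithm against \Figaro. Two questions remain open here. One is whether a matrix $\mat Q$ that is orthogonal to working precision, regardless of conditioning, can be represented within the time of Theorem~\ref{thm:main}. The other is whether the term $sN$ is already necessary for the three-way join of the introduction.

\end{document}
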